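\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\KL}{D_{KL}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\sw}{\operatorname{sw}}

\title{A VAE Trained on All the Data Samples Multivariate Extremes\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremes make up a vanishing fraction of a training set. Generative models for extremes are therefore usually fitted above a threshold, or fine-tuned on the tail. Lafon, Naveau and Fablet instead train a variational autoencoder (VAE) on all the observations, conditionally on their radius, and extract the extremal dependence from it. We prove that a version of this strategy is statistically optimal. The ReLU networks are trained by variational Bayes, and every observation has the same weight. Our main tool is a local oracle inequality: on any subsample that a small network can recognize, however rare, the trained model competes with the best fine-tuning of a model pre-trained on the other observations. From it we obtain a sampler for regions beyond the range of the data. Up to logarithmic factors, it learns the angular measure and the tail index at the minimax rates. It uses no threshold, knows neither the second-order parameter nor the smoothness, and needs no regularity of the bulk. We also show that VAEs with diagonal Gaussian encoders and decoders approximate smooth densities at the optimal rate in terms of the evidence lower bound itself. The results concern optimizers of the training objective; we do not study the cost of computing them.
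\end{abstract}

\section{Introduction}

Risk assessment calls for realistic scenarios that are more severe than anything on record. For a heavy-tailed vector in dimension $m$, extreme value theory describes such scenarios by two objects: a tail index $\alpha$ for their size, and an angular measure $S$ for their direction. \citet{lafon} proposed to learn both with VAEs. One model generates the radius and a second generates the angle given the radius. Both are trained on the whole data set by maximizing the evidence lower bound (ELBO), and $S$ is obtained by sending the radial input of the second model to infinity. Their experiments are encouraging, but no statistical guarantee is given.

There is a good reason to doubt that one exists. The objective is a sum of $n$ terms, of which only $o(n)$ concern the tail, and all of them share the same weights. A bound $\delta$ on the squared Hellinger risk, which is what the usual theory provides, says nothing about the relative error on events of probability below $\delta$. If the bulk is too irregular to be learned, it says nothing at all.

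We show that the bulk nevertheless does no harm, provided that the architecture is learned along with the weights and that training returns a random network. Suppose that the law approaches its limit at speed $x^\beta$ at exceedance probability $x$, and that the angular density has smoothness $\nu$. Our sampler then reproduces the exceedance distribution, at all levels beyond the data, with Hellinger error
\begin{equation}\label{eq:rate}
n^{-\gamma}(\log n)^{C},\qquad \frac1\gamma=2+\frac1\beta+\frac{m-1}{\nu}.
\end{equation}
No method achieves a larger exponent, even if it knows $\beta$ and $\nu$.

\medskip\noindent\textbf{Related works:}
\citet{engelke} review generative models for extremes. Much of the theory is about what a generator can represent \citep{huster,allouche,girard}. On the learning side, models are trained on exceedances \citep{lhaut,gupta}, retrained on larger and larger observations \citep{bhatia}, or corrected after training \citep{gamage,cherkaoui}. The guarantees of \citet{gupta} take the angular density above the threshold as known. Those of \citet{cherkaoui} concern the radius, at a deterministic threshold. Classical results on the angular measure also assume that the number of exceedances has been chosen \citep{einmahl,clemencon}.

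In one dimension, the optimal rate for the tail index is due to \citet{hall}, and adaptive estimators are known \citep{carpentier,boucheron}. Fitting the whole distribution can give an inconsistent index \citep{li}. The closest positive result is that of \citet{tokdar}, who obtain nearly optimal rates without a threshold for a univariate density that is smooth everywhere, bulk included.

Our proofs use the standard analysis of tempered posteriors \citep{zhang,alquier} with a description-length prior \citep{barron}. For deep networks, this analysis has given global rates \citep{cherief}. Local rates are known for tree and wavelet priors \citep{rockova}, and guarantees on subgroups are known for purpose-built algorithms \citep{rothblum}. The idea of comparing a trained network with a slightly larger one that corrects it on a subgroup appears in \citet{blasiok}, who use it to prove multicalibration of population loss minimizers. See also \citet{lattimore} for universal priors on subsequences. To our knowledge, no minimax guarantee was available for a generative model of multivariate extremes.

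\medskip\noindent\textbf{Main contributions:}
\begin{itemize}
\item We prove a local oracle inequality for conditional VAEs (Theorem~\ref{thm:local}). Neither the size of the trained network nor the complexity of the rest of the data enters its remainder term.
\item We deduce that the trained VAE transfers what it learns from moderate extremes to the largest ones (Theorem~\ref{thm:plateau}). On the $j$ largest observations, it can reach the error $j^{-1/2}$, up to logarithms, although the angular density is nonparametric.
\item We construct a sampler without a threshold that matches the risk bound of the best threshold and the best architecture (Theorem~\ref{thm:main}). It attains the rate \eqref{eq:rate}, which we show to be minimax (Theorem~\ref{thm:minimax}).
\item We prove the approximation result needed for this last step: the ELBO of a VAE with diagonal Gaussian encoder and decoder can be made tight with networks of nearly optimal size (Proposition~\ref{prop:approx}).
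\end{itemize}

\noindent\textbf{Organization of the paper:}
Section~\ref{sec:background} sets out the tail assumption, the model and the training objective. Section~\ref{sec:local} studies the trained VAE on rare subsamples. Section~\ref{sec:sampler} presents the sampler and its optimality, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}, in the order of the statements.

\section{Background}\label{sec:background}

We write $L=\log n$, $d=m-1\ge1$, and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. The positive constants $c$ and $C$ may change from line to line. They depend only on the dimensions, on the constant $M$ below and, where these appear, on $\beta$ and $\nu$. The sample size $n$ is assumed larger than such a constant. We denote by $N$ the power of two with $n\le N<2n$.

\subsection{Multivariate Extremes}

Let $\mathbf X$ be a random vector in $(0,\infty)^m$. Its angle $\Theta$ consists of the first $d$ coordinates of $\mathbf X/\|\mathbf X\|_1$, and lies in
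\[
\Sx=\{\theta\in[0,1]^d:\theta_1+\dots+\theta_d\le1\}.
\]
Its radius $R$ is $\|\mathbf X\|_1$, or any other positive function of $\mathbf X$ that is homogeneous of degree one. The choice $R=\min_jX_j$ is useful for joint exceedances under asymptotic independence. In every case $(R,\Theta)$ determines $\mathbf X$.

We assume that $R$ is unbounded and has a density $f_R$. Let $\bar F$ be its survival function and $\alpha(r)=rf_R(r)/\bar F(r)$ its local tail index.

\begin{condition}\label{cond:tail}
There are $M\ge2$, $\alpha\in[1/M,M]$, a probability measure $S$ on $\Sx$ with density $s$, and a nondecreasing function $b:(0,1]\to[0,\infty)$ with the following property. Whenever $b(\bar F(r))\le1/2$, the law of $\Theta$ given $R=r$ has a density $p(\cdot\mid r)$, and
\[
\Big|\frac{\alpha(r)}\alpha-1\Big|\le b(\bar F(r)),\qquad
h\big(p(\cdot\mid r),s\big)\le b(\bar F(r)),\qquad
\int p(\theta\mid r)^{1+1/M}\,d\theta\le M .
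\]
\end{condition}

When $b(x)\to0$ as $x\to0$, this is a quantitative form of regular variation with tail index $\alpha$ and angular measure $S$. The condition asks nothing of the radii with $b(\bar F(r))>1/2$, and it asks for no continuity in $r$. Our target is the law $P_t$ of $(R/t,\Theta)$ given $R>t$, for large $t$.

\subsection{Networks}

A \emph{network} is an expression built from the scalar ReLU and from affine maps with dyadic rational coefficients, using composition $f\circ g$ and juxtaposition $(f\oplus g)(x,y)=(f(x),g(y))$. Distinct expressions count as distinct networks.

We encode an expression in prefix notation, with two bits for the type of each node. An affine map is encoded by its dimensions, its nonzero biases, and the list of entries in which its matrix differs from the rectangular identity matrix. Every integer $z$ involved is written in a fixed prefix code of length $O(\log(2+|z|))$. Let $|f|$ be the number of bits used for $f$. Then
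\begin{equation}\label{eq:kraft}
\sum_f2^{-|f|}\le1,\qquad |f\circ g|=|f\oplus g|=|f|+|g|+2 .
\end{equation}
A feed-forward ReLU network with $W$ nonzero weights of $B$ bits each has an expression of length $O(W(B+\log W))$, even if it has skip connections: it suffices to append its neurons one at a time. We write $\bar f$ for $f$ with every output clipped to $[0,1]$. Clipping is itself a network.

\subsection{VAE Framework}

We use the standard conditional VAE \citep{kingma}, with input $u\in[0,1]^{d_u}$ and latent variable $z\sim\mathcal N(0,I_d)$. A VAE is a pair of networks $w=(f_{\rm dec},f_{\rm enc})$ from $\R^{d_u+d}$ to $\R^{2d}$, and $|w|=|f_{\rm dec}|+|f_{\rm enc}|$. The vectors $\bar f_{\rm dec}(u,z)$ and $\bar f_{\rm enc}(u,\theta)$ parameterize the decoder $p_w(\theta\mid z,u)$ and the encoder $r_w(z\mid\theta,u)$. Both are Gaussian on $\R^d$ with diagonal covariance. An output $y\in[0,1]$ stands for the mean $n(2y-1)$ if it is among the first $d$, and for the standard deviation $n^{-8}+y$ otherwise.

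To generate an angle, one draws $z$, draws from the decoder, and projects the result onto $\Sx$. We denote its law by $G_w(u)$. The ELBO is
\[
\mathcal E_w(\theta\mid u)=\E_{r_w(z\mid\theta,u)}\big[\log p_w(\theta\mid z,u)\big]-\KL\big(r_w(\cdot\mid\theta,u)\,\|\,\mathcal N(0,I_d)\big).
\]
We truncate it from below at $-L$, and set
\[
q_{w,u}(\theta)=\max\big\{e^{\mathcal E_w(\theta\mid u)},1/n\big\},\qquad\theta\in[0,1]^d .
\]
The ELBO is at most the log-likelihood, so $\int q_{w,u}\le1+1/n$. For a probability density $p$ on $[0,1]^d$ and $q=q_{w,u}$, we use the two losses
\[
K(p,q)=\int p\log\frac pq,\qquad H(p,q)=2+\frac2n-2\int\sqrt{pq}.
\]
The first is the expected shortfall of the truncated ELBO with respect to the true log-density. The second is its Hellinger counterpart. Both account for the error of the encoder as well as that of the decoder.

\begin{lemma}\label{lem:losses}
Let $p,p'$ be probability densities on $[0,1]^d$ and let $q=q_{w,u}$. Then $1/n\le H(p,q)\le4$, and:
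\begin{itemize}
\item[(i)] $h^2(p,G_w(u))\le2H(p,q)$ if $p$ is supported in $\Sx$;
\item[(ii)] $H(p,q)\le2H(p',q)+2h^2(p,p')$;
\item[(iii)] $K(p,q)\le CL\,H(p,q)$ if $\int p^{1+1/M}\le M$.
\end{itemize}
\end{lemma}

\subsection{Training Objective}

Let $\pi(w)\propto2^{-|w|}$. Given observations $(u_i,\Theta_i)$, training looks for a law $\rho$ on VAEs that maximizes
\begin{equation}\label{eq:objective}
\sum_w\rho(w)\sum_i\log q_{w,u_i}(\Theta_i)-2\KL(\rho\,\|\,\pi).
\end{equation}
This is the variational Bayes objective with the divergence term doubled. Its maximizer is the Gibbs law
\begin{equation}\label{eq:gibbs}
\Pi(w)\propto2^{-|w|}\prod_iq_{w,u_i}(\Theta_i)^{1/2}.
\end{equation}
Any other $\rho$ falls short of the maximum by $\gap(\rho)=2\KL(\rho\,\|\,\Pi)$. The trained model is a single draw $\hat w$ from $\rho$. A draw from $\Pi$ can also be described as the maximizer of the truncated ELBO with a size penalty and an independent Gumbel perturbation for each $w$.

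\section{Accuracy of a VAE on Rare Subsamples}\label{sec:local}

We first give a general inequality, which is not specific to extremes. We then apply it to the largest observations.

\subsection{A Local Oracle Inequality}

Suppose that only a small set $I$ of observations matters to us. A natural approach is to pre-train a VAE on the others, freeze it, and fit a small correction on $I$.

\begin{definition}
An \emph{adapter} is a triple of networks $a=(A,B_{\rm dec},B_{\rm enc})$, whose total length is denoted by $|a|$. It turns a VAE $w$ into the VAE $w^a$ in which each of the two networks $f$ is replaced by
\[
(u,y)\longmapsto B\big(u,\,y,\,\bar f(\bar A(u),y)\big),
\]
with the corresponding $B$. A \emph{selector} for $I$ is a network $\chi$ with $\chi(u_i)=1$ for $i\in I$ and $\chi(u_i)=0$ for $i\notin I$.
\end{definition}

An adapter may ignore $w$, which amounts to fitting a new model on $I$. It may also evaluate $w$ at another input, or correct its outputs. The next theorem says that training on everything at once competes with all these options.

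\begin{theorem}\label{thm:local}
Consider at most $n$ observations $(u_i,\Theta_i)$, with deterministic inputs and independent angles. Let $I$ be a set of indices with selector $\chi$, and suppose that $\Theta_i$ has a density $p_i$ for each $i\in I$. Let $\Pi_{-I}$ be the law \eqref{eq:gibbs} computed without the observations in $I$. For any data-dependent $\rho$ and $\hat w\sim\rho$,
\[
\E\sum_{i\in I}H(p_i,q_{\hat w,u_i})
\le\E\sum_w\Pi_{-I}(w)\inf_a\Big\{\sum_{i\in I}K(p_i,q_{w^a,u_i})+3|a|\Big\}+3|\chi|+C+\E\gap(\rho).
\]
\end{theorem}

The set $I$ plays no role in training, and nothing is assumed about the laws of the angles outside it. The adapter is chosen by an oracle, which knows the $p_i$ and sees the pre-trained model. We pay for the adapter and the selector, but not for the pre-trained model, which may be far too large to be learned from $|I|$ observations.

\subsection{Angular Measure Learned on the Largest Observations}

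Let $\mathbf X$ satisfy Condition~\ref{cond:tail}. Take $n$ independent copies and label them by rank, so that $R_0>R_1>\dots>R_{n-1}$, with angles $\Theta_0,\dots,\Theta_{n-1}$.

A \emph{dyadic block} is a set of integers of the form $[l2^e,(l+1)2^e)$. A \emph{tree permutation} is a permutation $\psi$ of $\{0,\dots,N-1\}$ that maps dyadic blocks to dyadic blocks. We use the scalar inputs
\begin{equation}\label{eq:input}
u_i=\psi(i)/N .
\end{equation}
In this section one may take $\psi$ to be the identity, so that the VAE is simply conditioned on the rank of the radius.

For a power of two $k\le n/4$, define
\begin{equation}\label{eq:eps}
\varepsilon(k)^2=b(4k/n)^2+\inf_w\Big\{H(s,q_{w,0})+\frac{|w|}k\Big\}.
\end{equation}
This is the usual risk bound for a VAE of well-chosen size fitted to $k$ exceedances. Its three terms are the threshold bias, the approximation error and the estimation error.

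\begin{theorem}\label{thm:plateau}
Assume Condition~\ref{cond:tail}, fix a tree permutation $\psi$, and let $\hat w\sim\rho$ be trained on all $n$ pairs $(u_i,\Theta_i)$. For all powers of two $j\le k\le n/4$,
\[
\frac1j\sum_{i<j}\E\,h^2\big(S,G_{\hat w}(u_i)\big)\le CL^2\varepsilon(k)^2+C\,\frac{L+\E\gap(\rho)}j .
\]
\end{theorem}

The complexity of $S$ is divided by $k$, although the error is measured on only $j$ ranks. The VAE is thus more accurate on the $j$ largest observations than those observations alone would allow. The proof applies Theorem~\ref{thm:local} twice: once to learn $S$ around rank $k$, and once to copy the result to the top ranks at a cost of $O(L)$ bits.

\section{Proposed Sampler}\label{sec:sampler}

\subsection{Overall Strategy}

Theorem~\ref{thm:plateau} controls an average over $j$ ranks, and choosing $j$ would bring back a threshold. We would rather evaluate the decoder at the top rank only. But an average does not control a single term, and a deep network can single out one input.

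We remove this difficulty by drawing $\psi$ uniformly among the tree permutations, independently of the data. Concretely, each binary digit of the rank is flipped or not according to a fair coin attached to the preceding digits. This is the nested scrambling of \citet{owen}. A small network can still select the top $j$ ranks for each power of two $j$, but the position of rank $0$ within that block is now uniform.

The radius is treated in the same way, through the normalized log-spacings
\[
Y_i=(i+1)\log(R_i/R_{i+1}),\qquad 0\le i\le n-2,
\]
as in the exponential regression model of \citet{beirlant}. A scalar network $v$ models $Y_i$ as exponential with rate $\alpha_v(u_i)=n^{2\bar v(u_i)-1}$. The complete procedure is as follows.
\begin{itemize}
\item Draw $\psi$ and form the inputs \eqref{eq:input}.
\item Draw $\hat w$ from \eqref{eq:gibbs}. Draw $\hat v$ from the analogous law, which is proportional to
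\[
2^{-|v|}\prod_i\big(\alpha_v(u_i)e^{-\alpha_v(u_i)Y_i}\big)^{1/2}.
\]
\item Set $\hat S=G_{\hat w}(u_0)$ and $\hat\alpha=\alpha_{\hat v}(u_0)$.
\item To generate an exceedance of a level $t$, draw its angle from $\hat S$ and take the radius $tU^{-1/\hat\alpha}$, with $U$ independent and uniform on $(0,1)$.
\end{itemize}
Let $\hat P$ be the resulting law of $(R/t,\Theta)$. It is the product of the Pareto law of index $\hat\alpha$ and of $\hat S$.

From \citet{lafon} we keep the polar decomposition, the conditional angular VAE, the unweighted ELBO on the whole sample, and the evaluation at the end of the radial range. We change the radial input, the model for the radius, and the way in which the networks are selected.

\subsection{Sampling Beyond the Data}

Our main result compares this sampler with the best threshold and the best architecture.

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond:tail},
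\begin{align*}
\E\,h(S,\hat S)+\E\sup_{t:\,\bar F(t)\le4/n}h(P_t,\hat P)&\le CL^2\min_k\varepsilon(k),\\
\E\min\{1,|\hat\alpha/\alpha-1|\}&\le CL^2\min_k\big\{b(4k/n)+k^{-1/2}\big\},
\end{align*}
where the minima are over the powers of two $k\le n/4$.
\end{theorem}

\begin{remark}
Hellinger distance dominates total variation, so the bound covers all Borel regions at once. Let $\mathcal C$ be a region contained in $\{R>t\}$, with conditional probability $p_{\mathcal C}$ given $R>t$. The sampler estimates $p_{\mathcal C}$ within $h(P_t,\hat P)$. Keeping only the draws that fall in $\mathcal C$ reproduces the law of $\mathbf X$ given $\mathbf X\in\mathcal C$ within $2h(P_t,\hat P)/p_{\mathcal C}$ in total variation, however far $\mathcal C$ lies from the data. The unconditional probability of $\mathcal C$ also involves the factor $\bar F(t)$, whose estimation is a classical univariate problem.
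\end{remark}

\subsection{Optimal Rates}

We say that $s$ has smoothness $\nu>0$ if $\sqrt s$ is the restriction to $\Sx$ of a function on $[0,1]^d$ whose H\"older norm of order $\nu$ is at most $M$. To bound \eqref{eq:eps}, a good decoder is not enough. The ELBO must also be tight, although the encoder is diagonal.

\begin{proposition}\label{prop:approx}
If $s$ has smoothness $\nu$, then for every $\kappa\in[1,n]$ there is a VAE $w$ with
\[
|w|\le C\kappa L^C,\qquad H(s,q_{w,0})\le C\big(\kappa^{-2\nu/d}+n^{-1}\big).
\]
\end{proposition}

The proof uses the small-noise limit studied by \citet{dai} and \citet{tang}. We apply it to the transport map of a very fine histogram, whose Jacobian is diagonal. For the exact likelihood, without an encoder, optimal rates were obtained by \citet{kwon}.

Let $\mathcal P(\beta,\nu,M)$ be the set of laws that satisfy Condition~\ref{cond:tail} with $b(x)=Mx^\beta$ and with $s$ of smoothness $\nu$.

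\begin{theorem}\label{thm:minimax}
Let $\beta,\nu>0$, let $M$ be large enough in terms of $d$ and $\nu$, and let $\gamma$ be as in \eqref{eq:rate}. Uniformly over $\mathcal P(\beta,\nu,M)$,
\[
\E\,h(S,\hat S)+\E\sup_{t:\,\bar F(t)\le4/n}h(P_t,\hat P)\le CL^Cn^{-\gamma},
\qquad
\E\min\{1,|\hat\alpha/\alpha-1|\}\le CL^2n^{-\frac\beta{2\beta+1}} .
\]
Conversely, for arbitrary estimators, possibly randomized, the supremum over $\mathcal P(\beta,\nu,M)$ of each of the first two risks is at least $cn^{-\gamma}$. That of the third is at least $cn^{-\beta/(2\beta+1)}$.
\end{theorem}

The sampler does not depend on $\beta$, $\nu$ or $M$. The rate for $\alpha$ is that of \citet{hall}; we include it because the sampler needs both components.

\begin{remark}
No single threshold serves both components. The optimal number of exceedances for $\alpha$ is of order $n^{2\beta/(2\beta+1)}$. With that many exact draws from $S$, the classical minimax rate for density estimation is $n^{-\gamma'}$, where
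\[
\frac1{\gamma'}=\frac1\gamma+\frac d{2\beta\nu}.
\]
This is polynomially slower than \eqref{eq:rate}. Learning the dependence optimally takes about $n^{1-\gamma/\beta}$ observations, which is many more.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

An unweighted ELBO on the whole sample contains what is needed to sample multivariate extremes optimally. The reason is that a network can be changed on a rare subsample at a cost that does not depend on its size. The Gibbs law therefore cannot neglect the tail, and it reuses there what it has learned at lower levels.

Several limitations remain. Theorems~\ref{thm:local} and~\ref{thm:plateau} allow inexact optimization, but Theorems~\ref{thm:main} and~\ref{thm:minimax} use exact draws from the Gibbs law. We prove nothing about gradient descent on a fixed architecture, and hence nothing about the implementation of \citet{lafon} as it stands. The angular measure is assumed to have a density, the observations are independent, and the logarithmic factors have not been optimized.

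\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:losses}}

We have
\begin{equation}\label{eq:split}
H(p,q)=\int(\sqrt p-\sqrt q)^2+\Big(1+\frac2n-\int q\Big),
\end{equation}
and the second term is at least $1/n$. This gives the lower bound on $H$, and (ii) follows from the triangle inequality in $L^2$. The upper bound on $H$ is clear.

For (i), let $g$ be the density on $\R^d$ generated before projection, and extend $q$ by zero. Since $g\ge e^{\mathcal E_w}$, we have $\int(q-g)_+\le1/n$. Hence
\[
\int(\sqrt g-\sqrt q)^2\le\int|g-q|=1-\int q+2\int(q-g)_+\le1+\frac2n-\int q .
\]
With \eqref{eq:split}, this gives $h^2(p,g)\le2H(p,q)$. Projection leaves $p$ unchanged and cannot increase $h$.

For (iii), we use $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ for $x\ge0$. It yields
\[
K(p,q)\le C\int\big(1+\log_+(p/q)\big)(\sqrt p-\sqrt q)^2+1-\int q .
\]
Where $p\le\max\{q,n^{4M}\}$, the logarithm is at most $CL$, because $q\ge1/n$. Elsewhere, the integrand is at most $p(1+2\log p)\le Cp^{1+1/(2M)}\le Cn^{-2}p^{1+1/M}$. Thus $K\le CLH+Cn^{-2}$, and we conclude with $H\ge1/n$. \qed

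\subsection{Proof of Theorem~\ref{thm:local}}

We may assume that the right-hand side is finite. For each $w$, fix an adapter $a(w)$ that attains the infimum to within $1$.

\medskip\noindent\textbf{Step 1: Grafting the adapter.}
For $x,x'\in[0,1]$, the function
\[
\sw(e,x,x')=\relu(x-e)+\relu(x'-1+e)
\]
equals $x$ if $e=0$ and $x'$ if $e=1$. We apply it coordinatewise. Let $f$ be one of the two networks of $w$, and let $A,B$ be the corresponding parts of $a(w)$. Define
\begin{align*}
\mathrm{In}(u,y)&=\big(\sw(\chi(u),u,\bar A(u)),\,y\,;\ \chi(u),\,u,\,y\big),\\
\mathrm{Out}(x\,;\,e,u,y)&=\sw\big(e,\bar x,\bar B(u,y,\bar x)\big),
\end{align*}
where $\bar x$ is $x$ clipped to $[0,1]^{2d}$. These maps can be written with one copy each of $\chi$, $A$ and $B$, and a bounded number of fixed nodes. Let $\Gamma w$ be the VAE obtained by replacing each $f$ by
\[
\mathrm{Out}\circ\big((f\oplus\mathrm{Id})\circ\mathrm{In}\big).
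\]
Then $q_{\Gamma w,u_i}=q_{w,u_i}$ for $i\notin I$, and $q_{\Gamma w,u_i}=q_{w^{a(w)},u_i}$ for $i\in I$.

The construction uses a single copy of $f$. By \eqref{eq:kraft}, $|\Gamma w|\le|w|+c(w)$ with
\[
c(w)=2|\chi|+2|a(w)|+C.
\]
That copy occupies a fixed position in the syntax tree, so $\Gamma$ is injective.

From now on, we condition on the angles outside $I$ and write $\mu=\Pi_{-I}$. The VAEs $w$ and $\Gamma w$ have the same ELBO on those observations. Therefore
\begin{equation}\label{eq:graft}
\mu(\Gamma w)\ge2^{-c(w)}\mu(w).
\end{equation}

\medskip\noindent\textbf{Step 2: The normalizing constant.}
Set
\[
\Lambda(w)=\prod_{i\in I}\Big(\frac{q_{w,u_i}(\Theta_i)}{p_i(\Theta_i)}\Big)^{1/2},\qquad Z=\sum_w\mu(w)\Lambda(w),
\]
so that $\Pi=\mu\Lambda/Z$. Injectivity and \eqref{eq:graft} give $Z\ge\sum_w\mu(w)2^{-c(w)}\Lambda(\Gamma w)$. By Jensen's inequality,
\begin{equation}\label{eq:Z}
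-2\,\E\log Z\le\sum_w\mu(w)\Big\{(2\log2)\,c(w)+\sum_{i\in I}K(p_i,q_{w^{a(w)},u_i})\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Change of measure.}
Let $\lambda(w)=\E\Lambda(w)$. By independence,
\[
\lambda(w)=\prod_{i\in I}\Big(1+\frac1n-\frac12H(p_i,q_{w,u_i})\Big)\le\exp\Big(1-\frac12\sum_{i\in I}H(p_i,q_{w,u_i})\Big).
\]
The Donsker--Varadhan inequality gives
\[
\sum_w\rho(w)\log\frac1{\lambda(w)}\le\KL(\rho\,\|\,\Pi)+\log\sum_w\mu(w)\frac{\Lambda(w)}{\lambda(w)}-\log Z .
\]
The sum inside the middle logarithm has expectation one, so that term has nonpositive expectation. Consequently,
\[
\E\sum_{i\in I}H(p_i,q_{\hat w,u_i})\le2+\E\gap(\rho)-2\,\E\log Z .
\]
We insert \eqref{eq:Z}, use $4\log2<3$, and integrate over the angles outside $I$. \qed

\medskip
The proof uses only three properties of $q_{w,u}$: it is positive and uniformly bounded, its integral is at most $1+1/n$, and it is determined by the clipped outputs of the networks at $u$. The theorem therefore also holds for the exponential model of Section~\ref{sec:sampler}.

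\subsection{Proof of Theorem~\ref{thm:plateau}}

Write $b=b(4k/n)$ and $\varepsilon=\varepsilon(k)$, and note that $\varepsilon^2\ge b^2+1/k$. The claim is trivial if $b>1/2$, so assume $b\le1/2$. Let
\[
\Omega=\{\bar F(R_{2k})\le4k/n\}.
\]
Its complement is the event that a binomial variable with mean $4k$ is at most $2k$. By Chebyshev's inequality, $\PP(\Omega^c)\le1/k$, so $\Omega^c$ contributes at most $2\varepsilon^2$.

We condition on radii in $\Omega$. The angles are then independent. For $i<2k$, they have densities $p_i$ with $h(p_i,s)\le b$, and Lemma~\ref{lem:losses} gives, for every $q=q_{w,u}$,
\begin{equation}\label{eq:convert}
K(p_i,q)\le CL\big(b^2+H(s,q)\big),\qquad H(s,q)\le2b^2+2H(p_i,q).
\end{equation}
The inputs of a dyadic block of ranks are consecutive multiples of $1/N$. Such a block therefore has a trapezoidal selector of length at most $CL$.

\medskip\noindent\textbf{Step 1: Learning around rank $k$.}
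Let $\mu$ be the Gibbs law of the sample deprived of the ranks in $[0,j)$. Choose $w^*$ with $H(s,q_{w^*,0})+|w^*|/k\le2\varepsilon^2$. We apply Theorem~\ref{thm:local} to this reduced sample, with $\rho=\mu$ and $I=[k,2k)$. We use the adapter that ignores the pre-trained model and evaluates $w^*$ at the input $0$; its length is at most $|w^*|+C$. With \eqref{eq:convert}, we obtain
\[
\frac1k\sum_{k\le i<2k}\E\sum_w\mu(w)H(s,q_{w,u_i})
\le CL\big(b^2+H(s,q_{w^*,0})\big)+C\,\frac{|w^*|+L}k\le CL\varepsilon^2 .
\]
Hence there is an index $i^*\in[k,2k)$, not depending on the angles, such that
\begin{equation}\label{eq:istar}
\E\sum_w\mu(w)H(s,q_{w,u_{i^*}})\le CL\varepsilon^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Transfer to the top ranks.}
We now apply Theorem~\ref{thm:local} to the full sample with $I=[0,j)$, so that $\Pi_{-I}=\mu$. We use the adapter in which $A$ is the constant $u_{i^*}$ and each $B$ returns its last argument. Its length is at most $CL$, and $q_{w^a,u}=q_{w,u_{i^*}}$. By \eqref{eq:convert} and \eqref{eq:istar},
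\[
\frac1j\,\E\sum_{i<j}H(p_i,q_{\hat w,u_i})\le CL\big(b^2+CL\varepsilon^2\big)+\frac{CL+\E\gap(\rho)}j .
\]
The second inequality in \eqref{eq:convert} and Lemma~\ref{lem:losses}(i) convert the left-hand side into the required distance. Integrating over the radii ends the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $k$, and keep the notation $b$, $\varepsilon$ and $\Omega$. Let $\delta=(b^2+1/k)^{1/2}$, so that $n^{-1/2}\le\delta\le\varepsilon$. We may assume $\delta\le1/2$, since both bounds are otherwise trivial for this $k$. We shall use that, for two laws $\PP,\tilde\PP$ and any event $E$,
\begin{equation}\label{eq:event}
\PP(E)\le2\tilde\PP(E)+2h^2(\PP,\tilde\PP).
\end{equation}
This follows from $|\PP(E)^{1/2}-\tilde\PP(E)^{1/2}|\le h(\PP,\tilde\PP)$.

\medskip\noindent\textbf{Step 1: Symmetry of an ideal sample.}
Let $D_i=h(S,G_{\hat w}(u_i))$, and let $j\le k$ be a power of two. Let $\PP$ be the joint law of the data, $\psi$ and $\hat w$. Define $\tilde\PP$ in the same way, except that $\Theta_0,\dots,\Theta_{j-1}$ are replaced, before training, by independent draws from $S$. Since $h^2$ is subadditive over products,
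\[
h^2(\PP,\tilde\PP)\le jb^2+2\PP(\Omega^c)\le jb^2+2/k .
\]
Fix $l<j$. Let $\tau$ act on $[0,j)$ by bitwise addition of $l$ modulo two, and let it fix all other integers. It is a tree permutation with $\tau(0)=l$. Tree permutations form a group, so $\psi\circ\tau$ is again uniform. Under $\tilde\PP$, the pairs
\[
\big(\psi,(\Theta_i)_i\big)\quad\text{and}\quad\big(\psi\circ\tau,(\Theta_{\tau(i)})_i\big)
\]
thus have the same law. They also define the same unordered training set, hence the same Gibbs law. It follows that $(\hat w,u_0)$ and $(\hat w,u_l)$ have the same law under $\tilde\PP$, and so do $D_0$ and $D_l$.

\medskip\noindent\textbf{Step 2: The angular measure.}
We use \eqref{eq:event} in both directions, then Markov's inequality and Theorem~\ref{thm:plateau} with $\rho=\Pi$. For $x>0$,
\[
\PP(D_0>x)\le\frac4j\sum_{i<j}\PP(D_i>x)+6h^2(\PP,\tilde\PP)
\le C\Big(\frac{L^2\varepsilon^2}{x^2}+\frac L{jx^2}+jb^2+\frac1k\Big).
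\]
The sampler does not depend on $j$, so we may choose $j$ as a function of $x$. For $L\varepsilon\le x\le\sqrt2$, we have $x\varepsilon\le2/L\le1$. Take the largest power of two $j\le\min\{k,1/(x\varepsilon)\}$. Then $jb^2\le\varepsilon/x$ and $1/j\le\varepsilon^2+2x\varepsilon$, whence $\PP(D_0>x)\le CL\varepsilon/x$. Since $D_0\le\sqrt2$ and $\varepsilon\ge n^{-1/2}$, integration in $x$ gives
\[
\E\,h(S,\hat S)=\E D_0\le CL^2\varepsilon .
\]

\medskip\noindent\textbf{Step 3: The tail index.}
Let $\bar F(t)\le4k/n$. Given $R>t$, the variable $\log(R/t)$ has hazard rate $\alpha(te^y)$ at $y$. This rate lies within $\alpha b$ of $\alpha$, and is at least $\alpha/2$. The divergence of its law from the exponential law of rate $\alpha$ is therefore
\begin{equation}\label{eq:hazard}
\int_0^\infty\frac{\bar F(te^y)}{\bar F(t)}\Big(\alpha(te^y)\log\frac{\alpha(te^y)}\alpha-\alpha(te^y)+\alpha\Big)dy
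\le\alpha b^2\int_0^\infty e^{-\alpha y/2}dy=2b^2 .
\end{equation}
Here we used $x\log x-x+1\le(x-1)^2$. The same bound holds for $h^2$.

Given $R_j,\dots,R_{n-1}$, the $j$ largest radii form an ordered sample from the law of $R$ above $R_j$. Let $\PP$ now be the joint law of the radii, $\psi$ and $\hat v$. Define $\tilde\PP$ by drawing that ordered sample from the Pareto law of index $\alpha$ above $R_j$. By \eqref{eq:hazard}, $h^2(\PP,\tilde\PP)\le2jb^2+2/k$.

Under $\tilde\PP$, R\'enyi's representation shows that $Y_0,\dots,Y_{j-1}$ are independent exponentials of rate $\alpha$, independent of the other spacings. We condition on the latter and on $\psi$, and apply Theorem~\ref{thm:local} to the exponential model with $I=[0,j)$. A constant adapter with $O(L)$ bits produces the rate $\alpha(1+O(L/n))$, for which $K=O(L^2/n^2)$.

Let $D'$ be the Hellinger distance between the exponential laws of rates $\alpha$ and $\hat\alpha$. By \eqref{eq:split} and the symmetry argument of Step 1, we get $\tilde\E D'^2\le CL/j$. Then \eqref{eq:event} gives
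\[
\PP(D'>x)\le C\Big(\frac L{jx^2}+jb^2+\frac1k\Big).
\]
Choosing $j$ as in Step 2, with $\delta$ in place of $\varepsilon$, we find $\E D'\le CL^2\delta$. The bound on $\hat\alpha$ follows, because
\[
D'^2=\frac{2(\sqrt{\hat\alpha}-\sqrt\alpha)^2}{\hat\alpha+\alpha}\ge c\min\{1,|\hat\alpha/\alpha-1|\}^2 .
\]

\medskip\noindent\textbf{Step 4: Conclusion.}
Let $P_\infty$ be the product of the Pareto law of index $\alpha$ and of $S$. If $\bar F(t)\le4/n$, Condition~\ref{cond:tail} and \eqref{eq:hazard} give $h(P_t,P_\infty)\le(1+\sqrt2)b$. Moreover $h(P_\infty,\hat P)\le D_0+D'$. We take expectations and minimize over $k$. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The networks built below ignore their input $u$.

\medskip\noindent\textbf{Step 1: A fine histogram with a short description.}
Divide $[0,1]^d$ into at most $\kappa$ cubes of dyadic side $\eta\le2\kappa^{-1/d}$. On each cube, take the Taylor polynomial of the extension of $\sqrt s$, and round its coefficients to multiples of $1/N$. The resulting function $f$ satisfies $|f-\sqrt s|\le C(\eta^\nu+1/n)$ on $\Sx$.

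Let $s_1$ be the probability density on $[0,1]^d$ proportional to $f^2\mathbf 1_{\Sx}+1/N$. Its normalizing constant lies in $[1/N,C]$, so $c/n\le s_1\le Cn$. Normalizing a vector of $L^2$ at most doubles its distance to a given unit vector. Hence $h^2(s,s_1)\le C(\eta^{2\nu}+1/n)$.

Now divide $[0,1]^d$ into \emph{cells} of side $N^{-2}$, and let $s_2$ be the average of $s_1$ on each cell. Every cell lies in one cube. The cells that meet the slanted face of $\Sx$ have total volume at most $CN^{-2}$, and $f^2\mathbf 1_{\Sx}$ is $C$-Lipschitz on each of the others. Thus $\|s_1-s_2\|_1\le C/N$, and
\begin{equation}\label{eq:s2}
h^2(s,s_2)\le C\big(\kappa^{-2\nu/d}+1/n\big),\qquad c/n\le s_2\le Cn .
\end{equation}

The $s_2$-mass of a box made of cells can be computed exactly from its corners by a Boolean circuit of size $C\kappa L^C$. Indeed, it equals the $s_1$-mass. Apart from the constant $1/N$ and the normalization, this is a sum of at most $\kappa$ integrals of a polynomial over the intersection of a box with $\Sx$. By inclusion--exclusion, each of these is a signed sum of $2^d$ integrals over sets $\{y\ge a,\ \sum_ly_l\le1\}$. Such an integral is zero if $\sum_la_l>1$. Otherwise it is a fixed rational polynomial in $a$ and in the coefficients. All these numbers have a common denominator with $O(L)$ bits.

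\medskip\noindent\textbf{Step 2: A transport map with diagonal Jacobian.}
To a cell $Q=Q_1\times\dots\times Q_d$ we associate a box $B_Q\subset[0,1]^d$. The endpoints of its $l$th side are the conditional probabilities under $s_2$, given $x_1\in Q_1,\dots,x_{l-1}\in Q_{l-1}$, that $x_l$ lies below the two endpoints of $Q_l$. These boxes tile $[0,1]^d$. Let $T$ map each $Q$ onto $B_Q$ by an increasing affine map in each coordinate. This is the Rosenblatt transform of $s_2$. Its slopes $\lambda_l(x)$ are ratios of marginal densities of $s_2$, so
\[
cn^{-2}\le\lambda_l(x)\le Cn^2,\qquad\prod_l\lambda_l(x)=s_2(x).
\]
With $\Phi$ acting coordinatewise, set
\[
\sigma=n^{-5},\qquad g=T^{-1}\circ\Phi,\qquad e=\Phi^{-1}\circ T,\qquad\tau_l(x)=\frac{\sigma\lambda_l(x)}{\varphi(e_l(x))}.
\]
The ideal decoder has mean $g(z)$ and standard deviations $\sigma$. The ideal encoder has mean $e(x)$ and standard deviations $\tau_l(x)$.

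Call $x$ \emph{good} if it is at distance at least $N^{-3}$ from the boundary of its cell. Good points have $s_2$-probability at least $1-2d/N$. At such a point, $T_l(x)$ is at distance at least $\lambda_lN^{-3}\ge cn^{-5}$ from $0$ and $1$. Since $\varphi\ge c\min\{\Phi,1-\Phi\}$, we obtain
\begin{equation}\label{eq:ranges}
|e_l(x)|\le C\sqrt L,\qquad cn^{-7}\le\tau_l(x)\le Cn^{-2}.
\end{equation}
These values lie within the ranges allowed by the model.

\medskip\noindent\textbf{Step 3: Implementation by ReLU networks.}
We use bit extraction \citep{bartlett}. The first binary digit of $y\in[0,1]$ is given by a steep ramp made of two ReLUs, except on a short interval. The next digit is obtained in the same way from $2y$ minus the first, and so on. A network with $O(L)$ weights of $O(L)$ bits thus extracts $O(L)$ digits of a number in $[-N,N]$ exactly, outside an \emph{exceptional set} of Lebesgue measure at most $n^{-30}$. On digits, the Boolean gates are $1-x$ and $\relu(x+y-1)$. An affine map turns digits back into a real number.

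By Step 1, a bounded number of box masses gives $T$ and the $\lambda_l$. Bisection, one coordinate after the other, gives $T^{-1}$ from $O(L)$ box masses. For $|z|\le C\sqrt L$, the functions $\varphi$ and $\Phi$ can be computed to $O(L)$ digits in time polynomial in $L$ from their Taylor series. On the corresponding range, $\Phi^{-1}$ is then computed by bisection.

Consider the points $x$ at distance at least $N^{-3}/2$ from the cell boundaries, and their images $z=e(x)$. Rounding them to sufficiently many digits, still $O(L)$, changes neither the cell of $x$ nor the box of $\Phi(z)$. Near these points, all the functions above have Lipschitz constants at most $n^C$. We therefore obtain a VAE $w$ with $|w|\le C\kappa L^C$ whose parameters $\tilde e$, $\tilde\tau$, $\tilde g$ are within $n^{-20}$ of the ideal ones at these points, provided that no coordinate is exceptional. Its decoder has a constant standard deviation $\tilde\sigma$, with $|\tilde\sigma-\sigma|\le n^{-20}$.

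\medskip\noindent\textbf{Step 4: Value of the ELBO.}
Let $x$ be good, with no exceptional coordinate. The encoder returns $Z_l=\tilde e_l+\tilde\tau_l\xi_l$, with $\xi\sim\mathcal N(0,I_d)$. If $\|\xi\|_\infty\le L$, then $Z_l-e_l=\tau_l\xi_l+O(n^{-19})$, and \eqref{eq:ranges} gives
\[
\frac{\Phi(Z_l)-T_l(x)}{\lambda_l}=\frac\sigma{\tau_l}(Z_l-e_l)\big(1+O(n^{-2}L^2)\big)=\sigma\big(\xi_l+O(n^{-2}L^3)\big).
\]
This is smaller than $N^{-3}/2$ in absolute value. So $g(Z)$ lies in the cell of $x$, at distance at least $N^{-3}/2$ from its boundary, and the left-hand side equals $g_l(Z)-x_l$. If $Z$ has no exceptional coordinate, it follows that
\[
(\tilde g_l(Z)-x_l)^2/\tilde\sigma^2=\xi_l^2+O(n^{-2}L^4).
\]
Each $Z_l$ has density at most $n^8$, so the excluded values of $\xi$ have probability at most $Cn^{-22}$. On them, the left-hand side is at most $Cn^{12}$. Its expectation is thus $1+O(1/n)$. Using the closed form of the Gaussian divergence, we get
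\begin{align*}
\mathcal E_w(x\mid0)&=\sum_l\Big(-\log(\sigma\sqrt{2\pi})-\frac12\Big)-\sum_l\Big(\frac{e_l^2-1}2-\log\tau_l\Big)+O(1/n)\\
&=\sum_l\log\frac{\tau_l\varphi(e_l)}\sigma+O(1/n)=\log s_2(x)+O(1/n).
\end{align*}
This holds on a set of $s_2$-probability at least $1-C/n$. Hence $\int\sqrt{s_2q_{w,0}}\ge1-C/n$, that is, $H(s_2,q_{w,0})\le C/n$. Lemma~\ref{lem:losses}(ii) and \eqref{eq:s2} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\noindent\textbf{Step 1: Upper bounds.}
By Proposition~\ref{prop:approx},
\[
\varepsilon(k)^2\le C\big((k/n)^{2\beta}+\kappa^{-2\nu/d}+\kappa L^C/k\big).
\]
Take $\kappa=n^{\gamma d/\nu}$ and $k$ of order $n^{1-\gamma/\beta}$. Each term is then at most $CL^Cn^{-2\gamma}$. For the tail index, take $k$ of order $n^{2\beta/(2\beta+1)}$. Theorem~\ref{thm:main} gives both bounds.

\medskip\noindent\textbf{Step 2: Lower bound for the angular measure.}
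Set $\eta=n^{-\gamma/\nu}$ and $x_n=n^{-\gamma/\beta}$. Place $J\ge c\eta^{-d}$ disjoint cubes of side $\eta$ in $\Sx$. Let $\phi_1,\dots,\phi_J$ be copies, rescaled to these cubes, of a fixed nonzero smooth function with zero integral and support inside the unit cube. For $\omega\in\{0,1\}^J$ and a small constant $c_0$, put
\[
s_\omega=d!\,\Big(1+c_0\eta^\nu\sum_l\omega_l\phi_l\Big)\mathbf 1_{\Sx}.
\]
These densities have smoothness $\nu$ if $M$ is large enough, and $h(s_\omega,s_0)\le\eta^\nu=x_n^\beta$.

Let $\bar F(r)=1/r$ for $r\ge1$. Give the angle the density $s_\omega$ if $\bar F(R)\le x_n$, and $s_0$ otherwise. The resulting law belongs to $\mathcal P(\beta,\nu,M)$ and has angular density $s_\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the laws of the two samples is at most
\[
Cc_0^2\,nx_n\eta^{2\nu+d}=Cc_0^2\le1 .
\]
By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, every estimator of $\omega$ then has expected Hamming error at least $cJ$ for some $\omega$. The total variation distance between $s_\omega$ and $s_{\omega'}$ is a constant times $\eta^{\nu+d}$ times the Hamming distance. Rounding an estimator of $S$ to the nearest $s_\omega$ shows that its maximal risk is at least $c\eta^\nu=cn^{-\gamma}$ in total variation, hence also in Hellinger distance.

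If $\bar F(t)\le\min\{x_n,4/n\}$, the angular marginal of $P_t$ is $s_\omega$. The same lower bound therefore holds for estimators of $P_t$.

\medskip\noindent\textbf{Step 3: Lower bound for the tail index.}
This is the classical two-point argument. Let $x=n^{-1/(2\beta+1)}$, and take a uniform angle independent of the radius. Compare the Pareto law of index $1$ with the law whose local index is $1$ on $[1,1/x]$ and $1+x^\beta$ beyond. Both belong to $\mathcal P(\beta,\nu,M)$, and their tail indices differ by $x^\beta$. The divergence between the laws of the two samples is at most $Cnx^{1+2\beta}=C$. Le Cam's method gives the lower bound $cx^\beta=cn^{-\beta/(2\beta+1)}$. \qed

\begin{thebibliography}{99}\small

\bibitem[Allouche et~al.(2022)]{allouche}
M.~Allouche, S.~Girard and E.~Gobet. EV-GAN: Simulation of extreme events with ReLU neural networks. \emph{J. Mach. Learn. Res.}, 23(150), 2022.

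\bibitem[Alquier and Ridgway(2020)]{alquier}
P.~Alquier and J.~Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.}, 48, 2020.

\bibitem[Barron and Cover(1991)]{barron}
A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem[Bartlett et~al.(1998)]{bartlett}
P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.

\bibitem[Beirlant et~al.(1999)]{beirlant}
J.~Beirlant, G.~Dierckx, Y.~Goegebeur and G.~Matthys. Tail index estimation and an exponential regression model. \emph{Extremes}, 2, 1999.

\bibitem[Bhatia et~al.(2021)]{bhatia}
S.~Bhatia, A.~Jain and B.~Hooi. ExGAN: Adversarial generation of extreme samples. In \emph{AAAI}, 2021.

\bibitem[B{\l}asiok et~al.(2024)]{blasiok}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}, 2024.

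\bibitem[Boucheron and Thomas(2015)]{boucheron}
S.~Boucheron and M.~Thomas. Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.}, 9, 2015.

\bibitem[Carpentier and Kim(2015)]{carpentier}
A.~Carpentier and A.~K.~H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica}, 25, 2015.

\bibitem[Ch\'erief-Abdellatif(2020)]{cherief}
B.-E. Ch\'erief-Abdellatif. Convergence rates of variational inference in sparse deep learning. In \emph{ICML}, 2020.

\bibitem[Cherkaoui et~al.(2026)]{cherkaoui}
H.~Cherkaoui, H.~Halconruy and A.~Ocello. Radial tail repair: Post-training correction for diffusion and flow models. arXiv:2610.16851, 2026.

\bibitem[Cl\'emen\c{c}on et~al.(2023)]{clemencon}
S.~Cl\'emen\c{c}on, H.~Jalalzai, S.~Lhaut, A.~Sabourin and J.~Segers. Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli}, 29, 2023.

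\bibitem[Dai and Wipf(2019)]{dai}
B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. In \emph{ICLR}, 2019.

\bibitem[Einmahl and Segers(2009)]{einmahl}
J.~Einmahl and J.~Segers. Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Engelke et~al.(2026)]{engelke}
S.~Engelke, N.~Gnecco and A.~Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

\bibitem[Gamage et~al.(2026)]{gamage}
T.~Gamage, H.~Gu, Z.~Zhang, Z.~Chen, M.~Katsoulakis and L.~Rey-Bellet. Fine-tuning generative models for extreme events via CVaR-penalized Wasserstein gradient flows. arXiv:2608.11544, 2026.

\bibitem[Girard et~al.(2025)]{girard}
S.~Girard, E.~Gobet and J.~Pachebat. HTGAN: Heavy-tail GAN for multivariate dependent extremes via latent-dimensional control. \emph{Int. J. Comput. Math.}, 2025.

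\bibitem[Gupta and Deo(2026)]{gupta}
M.~Gupta and A.~Deo. An extreme value perspective on learning stress laws. arXiv:2607.10700, 2026.

\bibitem[Hall and Welsh(1984)]{hall}
P.~Hall and A.~H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12, 1984.

\bibitem[Huster et~al.(2021)]{huster}
T.~Huster, J.~Cohen, Z.~Lin, K.~Chan, C.~Kamhoua, N.~Leslie, C.-Y.~J. Chiang and V.~Sekar. Pareto GAN: Extending the representational power of GANs to heavy-tailed distributions. In \emph{ICML}, 2021.

\bibitem[Kingma and Welling(2014)]{kingma}
D.~Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.

\bibitem[Kwon and Chae(2023)]{kwon}
H.~K. Kwon and M.~Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. arXiv:2305.06755, 2023.

\bibitem[Lafon et~al.(2023)]{lafon}
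N.~Lafon, P.~Naveau and R.~Fablet. A VAE approach to sample multivariate extremes. arXiv:2306.10987, 2023.

\bibitem[Lattimore et~al.(2011)]{lattimore}
T.~Lattimore, M.~Hutter and V.~Gavane. Universal prediction of selected bits. In \emph{ALT}, 2011.

\bibitem[Lhaut et~al.(2026)]{lhaut}
S.~Lhaut, H.~Rootz\'en and J.~Segers. Simulation of multivariate extremes: A Wasserstein--Aitchison GAN approach. \emph{Extremes}, 2026.

\bibitem[Li et~al.(2019)]{li}
C.~Li, L.~Lin and D.~Dunson. On posterior consistency of tail index for Bayesian kernel mixture models. \emph{Bernoulli}, 25, 2019.

\bibitem[Owen(1995)]{owen}
A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}. Springer, 1995.

\bibitem[Ro\v{c}kov\'a and Rousseau(2024)]{rockova}
V.~Ro\v{c}kov\'a and J.~Rousseau. Ideal Bayesian spatial adaptation. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

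\bibitem[Rothblum and Yona(2021)]{rothblum}
G.~Rothblum and G.~Yona. Multi-group agnostic PAC learnability. In \emph{ICML}, 2021.

\bibitem[Tang and Yang(2021)]{tang}
R.~Tang and Y.~Yang. On empirical Bayes variational autoencoder: An excess risk bound. In \emph{COLT}, 2021.

\bibitem[Tokdar et~al.(2024)]{tokdar}
S.~Tokdar, S.~Jiang and E.~Cunningham. Heavy-tailed density estimation. \emph{J. Amer. Statist. Assoc.}, 119, 2024. arXiv:2211.09223.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34, 2006.

\end{thebibliography}

\end{document}
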